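# Class Labels Generically Identify the Hidden Factors of Additive Energy Models with Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive energy models extrapolate to unseen combinations of factors when every factor is labelled. Mahajan [2024] asked whether the factors can be discovered, with guarantees, when only a class label is observed. We answer this for energies that are bounded linear heads on an unknown $n$-dimensional feature vector with a density. The feature map, the data distribution and the distribution of the hidden factors are otherwise arbitrary.

For almost every choice of class heads, $4n+2$ classes force every such model that has $n$ features and matches the class posterior to recover the features up to an affine map. If the hidden factors take finitely many values, or their heads are dominated by the class heads, $n+2$ classes suffice. With $n+1$ classes, hidden factors cannot be detected at all.

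Once the features are recovered or given, a generic coprimality condition lets a minimal fit recover the joint law of the data and the hidden heads. Under further nondegeneracy and support conditions, a learner with the correct factor sizes disentangles continuous or discrete factors and extrapolates to their whole Cartesian product. All results concern population distributions.

**Keywords:** Latent Identification, Additive Energy Models, Compositional Generalization, Subpopulation Shifts

## 1 Introduction

Two kinds of guarantee are available for compositional models. Additive decoders disentangle unlabelled factors and recombine them, but the observation must be a deterministic sum of factor contributions [Lachapelle et al., 2023]. Additive energy models allow stochastic observations and interactions between factors, but their guarantees require labels for all factors [Mahajan et al., 2025]. Mahajan [2024, Section 4.5] poses the problem of combining the two: identify composable factors in an additive energy model from observations $x$ and class labels $y$ alone.

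The obstacle is marginalization. With all factors labelled, log-odds are affine in the features, and identification is linear algebra. With hidden factors, the class log-odds are unknown nonlinear functions of unknown features. A learner can then move nonlinearity between its feature map and its hidden factors, and both are infinite-dimensional objects. We show that $O(n)$ classes generically remove this freedom, however many hidden factors there are.

**Contributions.** We study bounded linear heads on $n$ features that have a joint density.

- **Features (Theorem 4.1).** For every distribution of hidden factors and almost all class heads, $4n+2$ classes identify the features up to an affine map. For finite-valued or dominated hidden factors, $n+2$ classes suffice, which is optimal (Proposition 4.2).
- **Hidden heads (Theorem 4.7).** Given the features, a generic coprimality condition identifies the law of the hidden heads among coprime models. Two classes are enough for this step. For the factor models of Assumption 4.6, the fit of least norm finds this law.
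- **Disentanglement and extrapolation (Theorem 4.8).** For those factor models, with known factor sizes and a support condition, the learner recovers each factor and $p(x\mid z)$ for all combinations $z$.

**Notations.** Classes are indexed by $0,\dots,K-1$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear on $\mathbb C^n$. Positive constants $c,C$ may change between lines.

## 2 Background & Literature review

**Labelled factors.** Affine identification of features from linear heads is due to Khemakhem et al. [2020] and Roeder et al. [2021]; see also Ahuja et al. [2022]. Mahajan et al. [2025] prove extrapolation to the affine hull of the training groups. Yi et al. [2026] unify identification and extrapolation, and their running example is the exponential family used below. In all of these works, the variable indexing the heads is observed. Here only one of its coordinates is.

**Unlabelled factors.** Lachapelle et al. [2023], Brady et al. [2025] and Matthes et al. [2025] identify factors by constraining a deterministic decoder. Kivva et al. [2022] assume a Gaussian mixture prior and a piecewise affine decoder. We put no parametric form on the feature map or its law, and $x$ does not determine the factors.

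**Hidden groups.** Pezeshki et al. [2023] and Tsirigotis et al. [2023] infer groups without identification guarantees. Sohoni et al. [2020] analyse finitely many Gaussian subclasses when the feature space is available. Without a structural model, coarse labels do not identify fine ones [Zhang et al., 2019].

**Borrowed ideas.** Coprimality is the classical condition for multichannel blind deconvolution [Xu et al., 1995]. Controlling an inner function through the growth of a composition goes back to Pólya [1926]. Our finite-valued case adapts Borel's [1897] theorem on sums of exponentials.

## 3 Problem Setup

**Assumption 3.1 (Data generation process).** The factors $z=(y,a)$, with $a=(a_1,\dots,a_m)\in\mathcal A=\prod_j\mathcal A_j$, follow any law $\mathbb P_Z$ in which every class has positive probability. For a $\sigma$-finite measure $\nu$,

$$
p(dx\mid y,a)=\frac{\exp\langle u_y+w(a),\phi(x)\rangle}{B(y,a)}\,\nu(dx),\qquad w(a)=\sum_{j=1}^m w_j(a_j),
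$$

where:

- $\phi$ is a measurable map into $\mathbb R^n$, and $\phi(X)$ has a Lebesgue density;
- the *class heads* $u_y$ lie in $\mathbb R^n$, and the *hidden heads* $w_j$ are bounded measurable maps into $\mathbb R^n$;
- the partition function $B$ is finite.

Only $(x,y)$ is observed.

This is the additive energy model with linear heads that is implemented in Mahajan [2024, Section 4.4.1]. Define the finite measures $c_y(da)=\mathbb P_Z(y,da)/B(y,a)$. Let $\mu_y$ be the image of $c_y$ under $a\mapsto u_y+w(a)$. Bayes' rule gives

$$
p(y\mid x)=\frac{F_y(\phi(x))}{\sum_{y'}F_{y'}(\phi(x))},\qquad F_y(t)=\int e^{\langle\theta,t\rangle}\mu_y(d\theta)=e^{\langle u_y,t\rangle}L_y(t), \tag{3.1}
$$

with $L_y(t)=\int e^{\langle w(a),t\rangle}c_y(da)$. The weights $c_y$ play the role of the classifier's free biases, and we treat them as parameters. Thus "almost every $u$" refers to Lebesgue measure with $w$ and $(c_y)$ held fixed.

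**Objective.** A *learner* consists of a measurable map $\hat\phi$ into $\mathbb R^n$ and nonzero, finite, compactly supported positive measures $\hat\mu_y$ on $\mathbb R^n$. These define $\hat F_y$ and $\hat p(y\mid x)$ by (3.1). The learner is a *fit* if $\hat p(y\mid x)=p(y\mid x)$ almost surely. The fits are exactly the global minimizers of the population cross-entropy.

A fit *identifies the features* if $\phi=A\hat\phi+t_0$ almost surely, with $A$ invertible. Such a fit can be *aligned* so that $\hat\phi=\phi$: replace each head $\theta$ by $A^{-\top}\theta$ and absorb the offset into its weight. Alignment changes no posterior.

## 4 Identifiability Analysis

### 4.1 Feature identification

**Theorem 4.1 (Features from class labels).** *Fix any $w$ and $(c_y)$. There is a null set $\mathcal N\subset(\mathbb R^n)^K$, independent of $\phi$ and $\nu$, with the following property. Suppose Assumption 3.1 holds with $u\notin\mathcal N$, together with one of these conditions:*

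- *(a) $K\ge 4n+2$;*
- *(b) $K\ge n+2$, and $w$ takes finitely many values;*
- *(c) $K\ge n+2$, and the class heads dominate: a translate of the closure of $-w(\mathcal A)$ lies in the interior of $\operatorname{conv}\{u_y\}$.*

*Then every fit identifies the features.*

Even in case (b), the learner may use arbitrary continuous hidden factors. The theorem also determines $n$ as the least dimension that admits a fit, since a narrower fit could be padded with zeros.

*Proof sketch.* Let $f=(F_y/F_0)_{y\ge1}$, and define $\hat f$ likewise. A fit yields a local analytic map $\chi$ with $f\circ\chi=\hat f$. Locally, $\chi$ is obtained by inverting the first $n$ ratios, and this inverse may have singularities and many branches in $\mathbb C^n$. The logarithm of the next ratio contains the term $\langle u_{n+1},\chi\rangle$. For generic $u_{n+1}$, it inherits the singularities and separates the branches. Since $\hat f$ is globally meromorphic, $\chi$ must continue to a single-valued map outside a hypersurface. Finally, a nonaffine $\chi$ would make $f\circ\chi$ grow faster than bounded heads permit. The complete proof is in Appendix A.1–A.3.

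**Proposition 4.2 (Necessity).**

- *(i) If $K\le n+1$, every model has a fit without hidden factors. That fit fails to identify the features unless $K=n+1$ and the $\mu_y$ are proportional to translates of one another.*
- *(ii) The set $\mathcal N$ cannot be omitted, for any $K$.*
- *(iii) If the learner's heads may be unbounded, every model has a fit that fails to identify the features.*

**Corollary 4.3 (Approximate fits).** *Under the hypotheses of Theorem 4.1, consider learners with uniformly bounded features and heads, with total weight one, whose cross-entropy tends to its minimum. Every subsequence has a further subsequence along which the head measures converge weakly and the features converge almost surely. The limit is a fit, so it identifies the features.*

Both are proved in Appendix A.4.

### 4.2 Identification of the hidden heads

If all the $c_y$ are proportional, the functions $L_y$ cancel in (3.1), and the hidden factors leave no trace. The next assumption excludes such cancellations.

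**Assumption 4.4 (Coprimality).** The common zero set of the $F_y$ in $\mathbb C^n$ has no component of dimension $n-1$.

This condition does not involve $u$. It holds after an arbitrarily small change in the association between one class and the hidden factors.

**Proposition 4.5.** *Let $K\ge2$, and take any $w$ and $(c_y)$. For almost every $\tau\in\mathbb R^n$, Assumption 4.4 holds after $c_1$ is replaced by $e^{\langle\tau,w(a)\rangle}c_1(da)$.*

Let $\mathcal A^y$ denote the support of $c_y$. The *Cartesian-product extension* of a set is the product of its projections onto the factors.

**Assumption 4.6 (Factor model).** The space $\mathcal A$ is the Cartesian-product extension of $\mathcal A^0$, and one of the following holds.

- **Continuous factors.** Each $a_j$ lies in $\mathbb R^{d_j}$, and $d=\sum_jd_j$. The map $w$ extends to an additive $C^2$-diffeomorphism of $\mathbb R^d$ onto its image. The set $\mathcal A^0$ is the closure of a bounded connected Lipschitz domain, and $c_0$ has a continuous positive density on $\mathcal A^0$. At every point of $\mathcal A^0$, the first partial derivatives of $w$ and its second partial derivatives within blocks, each unordered pair counted once, are linearly independent.
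- **Discrete factors.** Each $\mathcal A_j$ has $q_j\ge2$ elements. The set $\mathcal A^0$ contains the Hamming ball of radius two around some $a^0$. The vectors $w_j(e)-w_j(a_j^0)$, for all $j$ and $e\ne a^0_j$, are linearly independent over $\mathbb Q$.

The derivative condition is the sufficient nonlinearity of Lachapelle et al. [2023]. The rational independence holds for almost every $w$, in any dimension $n$.

**Theorem 4.7 (Hidden heads).** *Suppose Assumptions 3.1 and 4.4 hold. Take a fit that identifies the features and is minimal in either of the following senses:*

- *(i) its functions $\hat F_y$ are coprime;*
- *(ii) Assumption 4.6 holds, $\hat\phi(X)$ has identity covariance, and the fit minimizes $\max\{|\theta|:\theta\in\bigcup_y\operatorname{supp}\hat\mu_y\}$ among all feature-identifying fits with identity covariance.*

*Then, after alignment, there are $C>0$ and $\theta_0\in\mathbb R^n$ such that*

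$$
\hat\mu_y=C\,\mu_y(\cdot-\theta_0)\qquad\text{for all }y. \tag{4.1}
$$

*Under Assumption 4.6, if $\phi(X)$ has finite covariance, the true model attains the minimum in (ii) after its features are whitened and its heads translated.*

Hence the learner recovers the joint law of $(X,Y,u_Y+w(a))$, up to an affine change of the last coordinate. Under Theorem 4.1, every fit identifies the features. If the features are instead given, as with a frozen network, Theorem 4.7 applies with two classes and any class heads. The proofs are in Appendix A.5.

### 4.3 Disentanglement and Cartesian-product extrapolation

A learner is *structured* if its measures $\hat\mu_y$ come from heads $\hat u_y+\sum_j\hat w_j(\hat a_j)$ and compactly supported weights $\hat c_y$, where:

- its $m$ factors have the true dimensions $d_j$ or the true cardinalities $q_j$;
- $\hat w=\sum_j\hat w_j$ is a $C^2$-diffeomorphism of $\mathbb R^d$ onto its image, or is injective in the discrete case;
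- its factor space $\hat{\mathcal A}$ is the Cartesian-product extension of $\operatorname{supp}\hat c_0$.

Following Mahajan [2024, Section 4.3.1], extend the learner to every combination by

$$
\hat p(dx\mid y,\hat a)=\frac{\exp\langle\hat u_y+\hat w(\hat a),\hat\phi(x)\rangle}{\hat Q(y,\hat a)\sum_{y'}\hat F_{y'}(\hat\phi(x))}\,p^{\rm train}(dx), \tag{4.2}
$$

where $\hat Q$ normalizes. Call class $y$ *anchored* if $w(\mathcal A^y)+\xi\subseteq w(\mathcal A)$ implies $\xi=0$.

**Theorem 4.8 (Disentanglement and extrapolation).** *Suppose Assumptions 3.1, 4.4 and 4.6 hold, and every class $y\ne0$ is anchored. Take a structured fit that satisfies the hypotheses of Theorem 4.7. Then there are a permutation $\pi$ and bijections $v_j$, which are diffeomorphisms in the continuous case, such that $v(a)=(v_j(a_{\pi(j)}))_j$ maps $\mathcal A$ onto $\hat{\mathcal A}$ and:*

- *for almost every $x$, the learned posterior over $(y,\hat a)$ is the true posterior of $(y,v(a))$;*
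- *$\hat p(\cdot\mid y,v(a))=p(\cdot\mid y,a)$ for every class $y$ and every $a\in\mathcal A$, whether or not $(y,a)$ occurs in training.*

The learner can therefore form the Bayes classifier for any specified test prior on the Cartesian product. The proof is in Appendix A.6.

**Remark.** Anchoring is necessary. If a shift $\xi\neq0$ exists, we can move the hidden heads of class $y$ by $\xi$ and subtract $\xi$ from $u_y$. This preserves $p(x,y)$ and changes $p(x\mid y,a)$. In the discrete case, a class is anchored as soon as it occurs with two values of each factor. Indeed, by rational independence, $\xi$ determines a difference of one-hot vectors in each factor, and a nonzero difference determines the starting value.

## 5 Conclusion

For generic class heads, a number of classes linear in the feature dimension identifies the features of an additive energy model with bounded linear heads, whatever its hidden factors. Under the conditions of Sections 4.2 and 4.3, the same labels also identify the factors and determine unseen combinations.

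We have not determined the exact threshold in general. For undominated hidden factors with infinitely many values, the range $n+2\le K\le4n+1$ remains open. Our learner has exactly $n$ features, and we give neither rates nor an efficient algorithm. Finally, Proposition 4.2 shows that binary benchmarks cannot be handled in this model with freely learned features, so some information about the features is needed there.

## Appendix A. Supplementary Material

Write $f_y=F_y/F_0$ and $\Phi=(f_1,\dots,f_n)$, with hats for the learner. Let $H_y(\omega)=\max\{\langle\theta,\omega\rangle:\theta\in\operatorname{supp}\mu_y\}$. Each $F_y$ is entire, $\log F_y$ is Lipschitz on $\mathbb R^n$, and

$$
\log|F_y(t)|\le H_y(\operatorname{Re}t)+C,\qquad \lim_{\lambda\to\infty}\lambda^{-1}\log F_y(\lambda\omega)=H_y(\omega)\quad(\omega\in\mathbb R^n). \tag{A.1}
$$

### A.1 Generic class heads

Let $K\ge n+2$. Call $t\in\mathbb C^n$ *regular* if $F_0(t)F_{n+1}(t)\ne0$ and $\det D\Phi(t)\ne0$. For regular $t$, let $\sigma_t$ be the power series at $\Phi(t)$ of the local inverse of $\Phi$ that takes the value $t$ there. Neither regularity nor $\sigma_t$ depends on $u_{n+1}$.

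All polydiscs have equal radii in every coordinate, and $\operatorname{rad}$ denotes the radius of the largest polydisc of convergence. A point is *rational* if its real and imaginary parts are rational.

**Lemma A.1.** *For almost every $u$, the following hold.*

- *(P1) $\det D\Phi\not\equiv0$.*
- *(P2) For every rational regular $t$, $\operatorname{rad}(\log f_{n+1}\circ\sigma_t)\le\operatorname{rad}(\sigma_t)$.*
- *(P3) Let $t,t'$ be rational and regular, and let $p$ be a rational point in the polydiscs of convergence of $\sigma_t$ and $\sigma_{t'}$. If $\sigma_t(p)\ne\sigma_{t'}(p)$ and $F_0F_{n+1}$ vanishes at neither point, then $f_{n+1}$ takes different values at them.*
- *(P4) If $w$ takes finitely many values, then $\theta_1-\theta_1',\dots,\theta_n-\theta_n'$ are linearly independent whenever $\theta_y\in\operatorname{supp}\mu_y$ and $\theta'_y\in\operatorname{supp}\mu_0$.*
- *(P5) No unit vector $\omega$ satisfies $H_y(\omega)=H_0(\omega)$ for all $y$.*
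- *(P6) If $K\ge4n+2$ and $\varepsilon=1/(16n+2)$, then $R=|\operatorname{Re}t|$ is bounded on the set of $t$ satisfying*

$$
|t|\le R^{1+\varepsilon},\qquad \log|F_0(t)|\ge-R^{1+\varepsilon},\qquad \big|\log|f_y(t)|\big|\le R^{\varepsilon}\ \text{ for all }y. \tag{A.2}
$$

*Proof.* **(P1) and (P4).** The rows of $D\log\Phi(0)$ are $u_y-u_0$ plus fixed vectors. The vectors in (P4) have the same form. Each determinant is therefore a nonzero polynomial in $u$.

**(P2) and (P3).** These are countably many conditions. Each is Borel in $u$, because Taylor coefficients depend continuously on $u$ wherever $t$ is regular. By Fubini's theorem, we may fix all heads except $u_{n+1}$. We have

$$
\log f_{n+1}\circ\sigma_t=\langle u_{n+1},\sigma_t\rangle+\log(L_{n+1}/F_0)\circ\sigma_t .
$$

Suppose (P2) fails for $n+1$ affinely independent values of $u_{n+1}$. Taking differences, every coordinate of $\sigma_t$ converges beyond $\operatorname{rad}(\sigma_t)$, which is absurd. So the failures lie in a hyperplane. A failure of (P3) prescribes the value of $\exp\langle u_{n+1},\sigma_t(p)-\sigma_{t'}(p)\rangle$, which also confines $u_{n+1}$ to a null set.

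For the last two properties, restrict $u$ to a bounded set.

**(P5).** Cover the sphere by $O(\delta^{1-n})$ caps of radius $\delta$. The function $H_y-\langle u_y,\cdot\rangle$ is Lipschitz and independent of $u$. A solution $\omega$ in a given cap thus confines each $u_y-u_0$ to a slab of width $O(\delta)$. The failures have measure $O(\delta^{K-n})$, which tends to zero.

**(P6).** Fix a large power of two $N$, and suppose (A.2) holds with $N\le R\le2N$. By (A.1),

$$
N\le|\operatorname{Re}t|\le2N,\qquad |t|\le(2N)^{1+\varepsilon},\qquad \big|\log|L_y(t)|\big|\le CN^{1+\varepsilon}\ \text{ for all }y. \tag{A.3}
$$

These conditions do not involve $u$. Let $P_y$ be the Taylor polynomial of $L_y$ of degree $D=\lceil C_1N^{1+\varepsilon}\rceil$. For large $C_1$, the remainder at $t$ is at most $C\sum_{j>D}(C|t|)^j/j!\le Ce^{-D}$. Increasing $C_1$, we obtain $\frac12\le|P_y/L_y|\le2$ on the set (A.3).

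Consider the real polynomials $|P_y|^2-e^{2j}$ and $\operatorname{Re}t_i-j$ on $\mathbb R^{2n}$, for integers $|j|\le C_2N^{1+\varepsilon}$ with $C_2$ large. A family of $s$ real polynomials of degree at most $D$ in $k$ variables realizes $O_k((sD)^k)$ sign patterns [Warren, 1968; Pollack and Roy, 1993]. Our family therefore realizes $O(N^{4n(1+\varepsilon)})$ patterns. On (A.3), a pattern determines $\operatorname{Re}t$ and every $\log|L_y(t)|$ up to $O(1)$. Moreover,

$$
\log|f_y(t)|=\langle u_y-u_0,\operatorname{Re}t\rangle+\log|L_y(t)|-\log|L_0(t)|.
$$

For a fixed pattern, (A.2) thus confines each $u_y-u_0$ to a slab of width $O(N^{\varepsilon-1})$. Using $4n+1$ classes $y\ge1$, the heads that admit such a $t$ have outer measure

$$
O\big(N^{4n(1+\varepsilon)-(4n+1)(1-\varepsilon)}\big)=O(N^{-1/2}).
$$

This is summable over powers of two, so the Borel–Cantelli lemma applies. ∎

Let $\mathcal N$ be the exceptional set, and fix $u\notin\mathcal N$.

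### A.2 Continuation of the change of features

Define $\hat U=\{s\in\mathbb C^n:\ \prod_y\hat F_y(s)\ne0,\ \det D\hat\Phi(s)\ne0\}$. It is the complement of the zero set of an entire function, so it is connected if nonempty. Call a holomorphic germ $\chi$ with values in $\mathbb C^n$ *admissible* if $\det D\chi\not\equiv0$ and

$$
\hat F_0\cdot(F_y\circ\chi)=\hat F_y\cdot(F_0\circ\chi)\qquad\text{for all }y. \tag{A.4}
$$

**Lemma A.2.** *Suppose $f(t)\in\hat f(\mathbb R^n)$ for a set of $t\in\mathbb R^n$ of positive measure. Then there is an admissible holomorphic map $\chi:\hat U\to\mathbb C^n$ that is real on the real points near some $s_0\in\hat U\cap\mathbb R^n$. For almost every $t\in\mathbb R^n$, every real solution $s$ of $\hat f(s)=f(t)$ lies in $\hat U$ and satisfies $\chi(s)=t$.*

*Proof.* **Step 1: Local maps.** By (P1), $\det D\Phi\ne0$ almost everywhere on $\mathbb R^n$, so preimages of null sets under $\Phi|_{\mathbb R^n}$ are null. Discard the zeros of $\det D\Phi$. By Sard's theorem, we may also discard the preimage of the critical values of $\hat\Phi|_{\mathbb R^n}$. For the remaining $t$, all real solutions $s$ lie in $\hat U$.

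Cover $\hat U\cap\mathbb R^n$ by countably many open sets on which $\hat\Phi$ has an analytic inverse $\iota$. On each component of its domain, the real-analytic map $\hat f\circ\iota\circ\Phi-f$ vanishes identically or only on a null set. Discard these null sets too.

For any remaining $t$ and any solution $s$, choose $\iota$ with $s$ in its range. The local inverse of $\iota\circ\Phi$ is then a real admissible germ at $s$ that sends $s$ to $t$. By hypothesis, at least one such pair exists.

**Step 2: Uniform extension.** Fix $s_*\in\hat U$. Choose a neighbourhood of $s_*$ in $\hat U$ that $\hat\Phi$ maps biholomorphically onto a polydisc of radius $3\rho$ centred at $\hat\Phi(s_*)$. Let $W$ correspond to the concentric polydisc of radius $\rho$. A branch $\beta$ of $\log\hat f_{n+1}\circ\hat\Phi^{-1}$ is holomorphic on the large polydisc.

Let $\chi$ be admissible on a small ball in $W$. Its image contains an open set, and hence a rational regular point $t=\chi(s)$. Near $s$ we have $\chi=\sigma_t\circ\hat\Phi$, so $f_{n+1}\circ\sigma_t=e^\beta$. By (P2), $\operatorname{rad}(\sigma_t)\ge2\rho$. Thus $\sigma_t$ converges on $\hat\Phi(W)$, and $\sigma_t\circ\hat\Phi$ extends $\chi$ admissibly to all of $W$.

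**Step 3: Uniqueness.** By Step 2, two admissible maps on $W$ have the forms $\sigma_t\circ\hat\Phi$ and $\sigma_{t'}\circ\hat\Phi$. On a dense open subset of $\hat\Phi(W)$, the function $F_0F_{n+1}$ vanishes at neither $\sigma_t(p)$ nor $\sigma_{t'}(p)$, and $f_{n+1}$ equals $e^{\beta(p)}$ at both. By (P3), the two series agree at the rational points of this set. Hence the two maps coincide.

The points of $\hat U$ that carry an admissible germ form a nonempty open set, which is closed in $\hat U$ by Step 2. This set is therefore all of $\hat U$. By Step 3, the germs glue to a single map, which includes every germ from Step 1. ∎

### A.3 Proof of Theorem 4.1

By Lemma A.2, a fit satisfies $\phi=\chi(\hat\phi)$ almost surely. It remains to show that $\chi$ is affine, since it is then real and invertible.

For $e\in\mathbb R^n$, put $\gamma(\zeta)=\chi(s_0+\zeta e)$ and $b_y(\zeta)=\hat F_y(s_0+\zeta e)$. It suffices to show that every such $\gamma$ is affine. The map $\gamma$ is holomorphic outside a closed discrete subset of $\mathbb C$. The $b_y$ are nonzero entire functions of exponential type. Also $F_0\circ\gamma\not\equiv0$, because $\gamma(0)$ is real, and

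$$
b_0\cdot(F_y\circ\gamma)=b_y\cdot(F_0\circ\gamma). \tag{A.5}
$$

We first remove each possible singularity $\zeta_0$, using the variable $\xi=1/(\zeta-\zeta_0)$ and setting $\kappa=0$. Once $\gamma$ is entire, we study infinity, using $\xi=\zeta$ and setting $\kappa=1$.

In both situations all functions are holomorphic for large $r=|\xi|$, and $\log|b_y|\le Cr^\kappa$. Write $\gamma=\gamma^++O(1)$, where $\gamma^+=\sum_{k\ge1}\gamma_k\xi^k$ is entire. **The claim to prove is $\deg\gamma^+\le\kappa$.**

Let $\mathsf M_r$ denote the mean over $|\xi|=r$, and let $T(r)=1+\mathsf M_r|\operatorname{Re}\gamma|$. Taking Fourier coefficients gives

$$
|\gamma_k|r^k\le2\,\mathsf M_r|\operatorname{Re}\gamma^+|\le CT(r). \tag{A.6}
$$

If $g\not\equiv0$ is holomorphic for large $|\xi|$, then $\mathsf M_r\log|g|$ is convex in $\log r$. For large $r$, it follows that

$$
\mathsf M_r\log|g|\ge-C\log r,\qquad \mathsf M_r\big|\log|g|\big|\le2\,\mathsf M_r\log^+|g|+C\log r. \tag{A.7}
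$$

**Case (c).** A common translation of the heads preserves (A.5). After such a translation, domination gives $\min_yH_y(\omega)\le-c|\omega|$. At each point, apply (A.5) and (A.1) with the minimizing class:

$$
\log|F_0\circ\gamma|\le-c|\operatorname{Re}\gamma|+\sum_y\big|\log|b_y|\big|+C.
$$

Averaging and using (A.7) gives $T(r)=O(r^\kappa\log r)$. The claim follows from (A.6).

**Case (b).** Suppose $\deg\gamma^+>\kappa$. Then $V=\{\theta\in\mathbb R^n:\deg\langle\theta,\gamma^+\rangle\le\kappa\}$ is a proper subspace. By (P4), some class $y$ has no atom congruent modulo $V$ to an atom of class $0$.

Expand (A.5) for this class and group the terms modulo $V$. This gives $\sum_j\alpha_je^{g_j}=0$, where the $g_j$ are entire, $\deg(g_i-g_j)>\kappa$ for $i\ne j$, and $\log|\alpha_j|\le Cr^\kappa$. Not all $\alpha_j$ vanish identically, since the groups from class $0$ sum to $-b_yF_0\circ\gamma$.

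Among the nonzero terms, choose a minimal linearly dependent family over $\mathbb C$, indexed by $0,\dots,k$ with $k\ge1$. Divide by $e^{g_0}$, so that $g_0=0$. Omitting any one term leaves a basis of the same space. The resulting Wronskians are therefore nonzero constant multiples of one another. The one omitting term $j$ equals $\Pi_j\exp(\sum_{i\ne j}g_i)$, where $\Pi_j$ is a polynomial in the $\alpha_i$, the $g_i'$ and their derivatives. Hence

$$
e^{g_j}=\text{const}\cdot\Pi_j/\Pi_0 .
$$

Put $S(r)=1+\sum_j\mathsf M_r|\operatorname{Re}g_j|$, and let $0<\delta\le1$. The coefficient estimate in (A.6), applied to $g_j$, bounds $|g_j^{(l)}|$ on $|\xi|=r$ by $C(r/\delta)^{l+1}S(r+\delta)$. Cauchy's estimates bound the derivatives of $\alpha_j$ by $e^{Cr^\kappa}$. Applying (A.7) to the $\Pi_j$ gives

$$
S(r)\le C\log S(r+\delta)+C\log(1/\delta)+Cr^\kappa\log r .
$$

There are arbitrarily large $r$ with $S(r+1/S(r))\le2S(r)$. Otherwise, iterating $r\mapsto r+1/S(r)$ would give bounded radii along which the continuous function $S$ is unbounded. At such $r$, take $\delta=1/S(r)$ to obtain $S(r)=O(r^\kappa\log r)$. Thus $\deg g_1\le\kappa$, a contradiction.

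**Case (a).** Suppose $\deg\gamma^+>\kappa$. First assume that $\kappa=1$ and $\gamma$ is a polynomial. It is real, and $\gamma/|\gamma|$ tends to a unit vector $\omega$ as $\zeta\to+\infty$. On this ray $\log b_y=O(\zeta)=o(|\gamma|)$. By (A.5) and (A.1), $H_y(\omega)=H_0(\omega)$ for all $y$, which contradicts (P5).

In the remaining cases $T(r)\ge cr$, and for every $\ell\ge1$,

$$
\mathsf M_r\big|\log|b_y|\big|^\ell\le C_\ell\,T(r). \tag{A.8}
$$

For $\kappa=0$, this holds because $|\log|b_y||=O(\log r)$. For $\kappa=1$, the map $\gamma$ is transcendental, so by (A.6) $T$ exceeds every power of $r$. On $|\xi|=r$, the Poisson–Jensen formula for the disc of radius $2r$ writes $\log|b_y|$ as a term of size $O(r)$ plus $O(r)$ logarithms of Blaschke factors. Each of these has bounded $L^\ell$ norm. So the left side of (A.8) is $O(r^\ell)$, and (A.8) follows.

Choose $\ell>1/\varepsilon$ and $1/(1+\varepsilon)<\eta<1$. Kolmogorov's inequality [Duren, 1970, Chapter 4] states that $\mathsf M_r|g|^\eta\le C_\eta(\mathsf M_r|\operatorname{Re}g|)^\eta$ for $g$ holomorphic on the closed disc with $g(0)=0$. Apply it to the coordinates of $\gamma^+$, and define

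$$
\Lambda=T(r)+|\gamma|^\eta+\big|\log|F_0\circ\gamma|\big|+\sum_y\big|\log|b_y|\big|^\ell .
$$

With (A.1), (A.7) and (A.8), we obtain $\mathsf M_r\Lambda\le C\,\mathsf M_r|\operatorname{Re}\gamma|$ for large $r$. So $\Lambda\le C|\operatorname{Re}\gamma|$ at some point of each large circle. Let $t$ be the value of $\gamma$ there, and put $R=|\operatorname{Re}t|$. Then $R\ge T(r)/C\to\infty$ and, by (A.5),

$$
|t|\le CR^{1/\eta},\qquad \big|\log|F_0(t)|\big|\le CR,\qquad \big|\log|f_y(t)|\big|\le CR^{1/\ell}.
$$

These points eventually satisfy (A.2), which contradicts (P6). ∎

### A.4 Proofs of Proposition 4.2 and Corollary 4.3

*Proposition 4.2.* (i) Take $\hat\phi=(\log f_1(\phi),\dots,\log f_{K-1}(\phi),0,\dots,0)$, with $\hat\mu_0=\delta_0$ and $\hat\mu_y=\delta_{e_y}$ for the standard basis vectors $e_y$. This is a fit. It identifies the features only if there is no padding and every $\log f_y$ is affine. The latter makes each $\mu_y$ proportional to a translate of $\mu_0$.

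(ii) Let $n=1$, and let all heads be nonnegative integers. Each $F_y$ is then a polynomial in $e^t$ with nonnegative coefficients. The nonaffine bijection $t=\log(e^s+e^{2s})$ turns it into such a polynomial in $e^s$.

(iii) Translate all heads into the positive orthant, and substitute $t_i=s_i+e^{s_i}$. Since $e^{\theta_it_i}=\sum_k\theta_i^ke^{(\theta_i+k)s_i}/k!$, each $F_y$ becomes the Laplace transform in $s$ of a finite positive measure. ∎

*Corollary 4.3.* Pass to a subsequence along which the head measures converge weakly, so that their transforms converge locally uniformly to functions $\hat F_y$. By Pinsker's inequality, we may also assume that the posteriors converge almost surely to $p(\cdot\mid x)$.

For almost every $x$, every limit point $s$ of the learned features satisfies $\hat F_y(s)/\sum_{y'}\hat F_{y'}(s)=p(y\mid x)>0$. The limit measures are thus nonzero, and $\hat f(s)=f(\phi(x))$. Lemma A.2 and Section A.3 give $s=\chi^{-1}(\phi(x))$ for a single invertible affine map $\chi$. The bounded sequence of features therefore converges, and the limit is a fit. ∎

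### A.5 Proofs of Proposition 4.5 and Theorem 4.7

*Proposition 4.5.* Choose a point $t_k$ on each of the countably many irreducible components of $\{L_0=0\}$. The reweighting replaces $L_1$ by $L_1(\cdot+\tau)$. For almost every real $\tau$, we have $L_1(t_k+\tau)\ne0$ for all $k$. Then no component is a common zero set. ∎

*Theorem 4.7.* After alignment, $F_y\hat F_0=F_0\hat F_y$ on a real set of positive measure, and hence on $\mathbb C^n$. The quotient $G=\hat F_y/F_y$ does not depend on $y$ and is holomorphic outside an analytic set of codimension at least two. It is therefore entire. It is positive on $\mathbb R^n$.

By (A.1) and the submean inequality at $0$, both $|\log|F_0||$ and $|\log|\hat F_0||$ have mean $O(R)$ on the ball of radius $R\ge1$ about $0$. The submean inequality for $G$ then gives $\log|G(t)|\le C(1+|t|)$.

In case (i), $G$ has no zeros. The growth bound makes $\log G$ affine, which is (4.1).

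In case (ii), choose coordinates in which $\phi(X)$ has identity covariance. The matrix $A$ is then orthogonal, so alignment preserves the norms of the heads.

**Step 1: The learner's heads fill a larger convex set.** By (A.1), the function $h(\omega)=\lim_{\lambda\to\infty}\lambda^{-1}\log G(\lambda\omega)$ equals $\hat H_y(\omega)-H_y(\omega)$ for every $y$. We show that $h$ is convex. Define

$$
\Psi(t)=\limsup_{\lambda\to\infty,\ t'\to t}\lambda^{-1}\log|G(\lambda t')|.
$$

This function is plurisubharmonic (psh), positively homogeneous, and at most $C|t|$.

We use the following compactness theorem [Hörmander, 1983, Theorem 4.1.9]. A sequence of psh functions that is locally uniformly bounded above, and bounded below at one point, has a subsequence $\psi_k$ converging in $L^1_{\rm loc}$ to a psh function $\psi$. Moreover, $\limsup\psi_k(t_k)\le\psi(t)$ whenever $t_k\to t$.

Let $\psi$ be any such limit of $\lambda^{-1}\log|F_0(\lambda\,\cdot)|$ as $\lambda\to\infty$. By (A.1), $\psi(t)\le H_0(\operatorname{Re}t)$, with equality on $\mathbb R^n$. For real $\omega$, the maximum principle gives $\psi(\zeta\omega)=H_0(\omega)\operatorname{Re}\zeta$ on $\operatorname{Re}\zeta>0$. Upper semicontinuity then gives $\psi=0$ on $i\mathbb R^n$. The same argument applies to $\hat F_0$. Since $\hat F_0=GF_0$, every corresponding limit for $G$ equals $h$ on $\mathbb R^n$ and $0$ on $i\mathbb R^n$. Consequently $\Psi=h$ on $\mathbb R^n$ and $\Psi\le0$ on $i\mathbb R^n$.

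For real $\omega,\omega'$ and $\epsilon>0$, consider $\Psi(\zeta\omega+i\omega')-(h(\omega)+\epsilon)\operatorname{Re}\zeta$ on the right half-plane. It grows at most linearly and is nonpositive on the imaginary axis. By homogeneity and upper semicontinuity, it is bounded above on the positive real axis. The Phragmén–Lindelöf principle, applied to the two quadrants and then to the half-plane, shows that it is nonpositive. Thus

$$
\Psi(t)\le h(\operatorname{Re}t),\qquad\text{and so}\qquad h(\operatorname{Re}t)=\sup_{\omega'\in\mathbb R^n}\Psi(t+i\omega').
$$

A continuous supremum of psh functions is psh, so $h$ is convex. It is therefore the support function of a nonempty compact convex set $\Gamma$. If $\Theta$ and $\hat\Theta$ are the convex hulls of all true and all learned heads, then $\hat\Theta=\Theta+\Gamma$.

**Step 2: Least norm makes $G$ a polynomial.** Translate the true heads so that the unique smallest ball containing $\Theta$ is centred at $0$, and let $\rho$ be its radius. If the learned heads have norm at most $\hat\rho$, then for each $\theta\in\Gamma$, the set $\Theta$ lies in the ball of radius $\hat\rho$ about $-\theta$. So the minimum norm is $\rho$, the true model attains it, and equality forces $\Gamma=\{0\}$.

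For a minimizer, $\Psi\le0$, so $G$ has exponential type zero. Set $d=0$ in the discrete case. By Assumption 4.6, $\mu_0$ gives mass at least $c\delta^d$ to every ball of radius $\delta\le1$ centred in its support. For real $t$, it follows that $F_0(t)\ge c(1+|t|)^{-d}e^{H_0(t)}$, and hence $G(t)\le C(1+|t|)^d$.

By Phragmén–Lindelöf, an entire function of one variable that has type zero and is $O(|\zeta|^d)$ on the real axis is a polynomial of degree at most $d$. Applying this along all real directions shows that $G$ is a polynomial.

**Step 3: The polynomial is constant.** Suppose $G$ has leading homogeneous part $G_k$ with $k\ge1$. The identity $\hat F_0=GF_0$ means that

$$
\int\varphi\,d\hat\mu_0=\int G(\partial)\varphi\,d\mu_0
$$

for all test functions $\varphi$. Take $\varphi=\delta^{k-d}\psi((\cdot-\theta)/\delta)$ for a fixed test function $\psi$, and let $\delta\to0$. For $\mu_0$-almost every $\theta$, differentiation of $\hat\mu_0$ with respect to $\mu_0$ shows that the left side is $O(\delta^k)$. The right side tends to a positive multiple of $\int_VG_k(\partial)\psi$, where $V$ is the tangent space of $\operatorname{supp}\mu_0$ at $\theta$. This integral therefore vanishes for all $\psi$. Taking Fourier transforms gives $G_k=0$ on $V^\perp$.

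In the discrete case $V^\perp=\mathbb R^n$, a contradiction. In the continuous case, continuity gives $G_k(\xi)=0$ whenever $a\mapsto\langle\xi,w(a)\rangle$ has a critical point in the interior of $\mathcal A^0$. At an interior point, sufficient nonlinearity provides a $\xi$ for which this function has zero gradient and identity Hessian. Such a critical point persists for all nearby $\xi$. So $G_k$ vanishes on an open set, again a contradiction. Hence $G$ is constant, and undoing the translation gives (4.1). ∎

### A.6 Proof of Theorem 4.8

Align the learner, and write $\hat{\mathcal A}^y=\operatorname{supp}\hat c_y$. Taking supports in (4.1) gives

$$
\hat w(\hat{\mathcal A}^y)=w(\mathcal A^y)+\xi_y,\qquad \xi_y=\theta_0+u_y-\hat u_y. \tag{A.9}
$$

We first use class $0$ to construct $v$ with $\hat w\circ v=w+\xi_0$ on all of $\mathcal A$.

**Continuous factors.** We use the global theorem of Lachapelle et al. [2023], also stated as Theorem 3.4.6 in Mahajan [2024]:

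> Let $g,\hat g$ be $C^2$-diffeomorphisms onto their images, additive for the same partition and with injective block maps. Suppose $\hat g(\hat{\mathcal Z})=g(\mathcal Z)$, where $\mathcal Z$ is compact, regularly closed and path-connected, and $g$ is sufficiently nonlinear on $\mathcal Z$. Then there are a permutation $\pi$, diffeomorphisms $v_j$ between the block projections of $\mathcal Z$ and $\hat{\mathcal Z}$, and constants $k_j$ summing to zero, such that $\hat g_j\circ v_j=g_{\pi(j)}+k_j$.

Apply it to $g=w+\xi_0$, $\hat g=\hat w$ and $\mathcal Z=\mathcal A^0$. The block maps are injective because $w$ and $\hat w$ are injective on $\mathbb R^d$. Summing over blocks gives the required identity on $\mathcal A$.

**Discrete factors.** For $a\in\mathcal A^0$, define $\hat a$ by $\hat w(\hat a)=w(a)+\xi_0$, and let $\hat a^0$ correspond to $a^0$. The differences of points of $w(\mathcal A^0)$ span a rational vector space of dimension $\sum_j(q_j-1)$. This space lies in the rational span of the vectors $\hat w_j(e)-\hat w_j(\hat a_j^0)$ with $e\ne\hat a_j^0$. There are equally many of these vectors, so they form a basis of it.

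Taking coordinates in this basis writes each indicator $\mathbf 1[\hat a_j=e]$, for $e\ne\hat a^0_j$, as $\sum_ih_i^{j,e}(a_i)$ with $h_i^{j,e}(a_i^0)=0$. Changing one factor of $a^0$ shows that each $h_i^{j,e}$ takes values in $\{0,1\}$. For fixed $j$, at most one index $i$ has a nonzero $h_i^{j,e}$. Otherwise, changing two factors would give $\sum_e\mathbf 1[\hat a_j=e]\ge2$.

Thus $\hat a_j=v_j(a_{\pi(j)})$. Since $a\mapsto\hat a$ is injective on the Hamming ball, $\pi$ is a permutation and each $v_j$ is injective. Each $v_j$ is onto by the definition of $\hat{\mathcal A}$. The additive function $\hat w\circ v-w$ equals $\xi_0$ on the ball, and hence on $\mathcal A$.

**The other classes.** By (A.9), $w(\mathcal A^y)+\xi_y\subseteq\hat w(\hat{\mathcal A})=w(\mathcal A)+\xi_0$. Anchoring gives $\xi_y=\xi_0$. Therefore

$$
\hat u_y+\hat w(v(a))=u_y+w(a)+\theta_0\qquad\text{for all }y\text{ and all }a\in\mathcal A .
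$$

Since $\hat w$ is injective, (4.1) shows that $\hat c_y$ is $C$ times the image of $c_y$ under $v$. The common factor $Ce^{\langle\theta_0,\phi(x)\rangle}$ cancels from the posterior, which proves the first claim.

Finally, $p^{\rm train}(dx)=\sum_yF_y(\phi(x))\,\nu(dx)$ and $\hat F_y=Ce^{\langle\theta_0,\cdot\rangle}F_y$. Substituting into (4.2) shows that $\hat p(dx\mid y,v(a))$ is proportional to $\exp\langle u_y+w(a),\phi(x)\rangle\,\nu(dx)$. It therefore equals $p(dx\mid y,a)$. ∎
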